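\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Overflow Probability of Variable-Length Codes with Bounded Non-Regular Cost: General Formulas and a Cube-Root Term for Randomly Varying Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first- and second-order overflow thresholds of lossless prefix codes are known for general sources when the cost function is \emph{regular}, that is, has the same cost capacity after every history. We express both thresholds through a counting function whenever the symbol costs are bounded away from zero and infinity. We then evaluate this function for finite-memory costs driven by i.i.d.\ states that the encoder knows in advance. When the overflow probability is averaged over the states, the second-order formula acquires an independent Gaussian term. For i.i.d.\ sources whose self-information has positive variance and finite third moment, the next term is an explicit multiple of $n^{1/3}$, which is negative unless one of two variances of the cost vanishes. If the costs have no memory and the states are revealed causally, the first two terms remain and the $n^{1/3}$ term disappears.
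\end{abstract}

\section{Introduction}

When code symbols take different amounts of time or energy, a variable-length code is judged by the cost of its codewords. The average cost was studied by Shannon \cite{Shannon}, by Krause \cite{Krause} and, for general sources, by Han and Uchida \cite{HU}. Under a deadline or a fixed budget, the relevant quantity is the \emph{overflow probability}, whose exponents were studied by Merhav \cite{Merhav} and by Uchida and Han \cite{UH}.

Nomura and Matsushima \cite{NM} found the first- and second-order thresholds at which the overflow probability of a general source can be held to $\varepsilon$. Their cost may depend on the preceding code symbols, but it must be regular, and they left more general costs open. Nomura \cite{Nomura} showed that for fixed letter costs the problem is equivalent to fixed-length coding, up to an additive constant. Decoding errors were later allowed, for the average of a regular cost \cite{YN} and for the overflow of codeword length \cite{NY}. For fixed-length codes and for codeword length, the expansions for i.i.d.\ sources are known to third order and beyond \cite{Strassen,KV,Hayashi}. In the resulting formulas, the cost affects the terms that grow with the block length $n$ only through its capacity, and the third-order term is logarithmic.

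In this paper we drop regularity and show that both of these features can fail. Theorems \ref{th:first} and \ref{th:second} extend the two general formulas of \cite{NM} to all costs bounded away from zero and infinity. Our main results concern a finite-memory cost whose table is selected at each position by an i.i.d.\ state. Suppose that the encoder knows the states and that the overflow probability is averaged over them. Take an i.i.d.\ source whose self-information has mean $H$, variance $V>0$ and finite third moment. For $0<\varepsilon<1$ and every $\delta>0$, Theorem \ref{th:third} shows that the optimal threshold $\eta_n^*(\varepsilon)$ satisfies
\[
\alpha\,\eta_n^*(\varepsilon)=nH+\sqrt{n\Big(V+\frac{\sigma^2H}{\alpha\mu}\Big)}\,\Phi^{-1}(1-\varepsilon)
-\kappa_0\Big(\frac{\sigma^4vH}{\alpha\mu^3}\,n\Big)^{1/3}+O(n^{1/4+\delta}).
\]
Here $\Phi$ is the standard normal distribution function, $\alpha,\mu,v,\sigma$ are constants of the cost, and $\kappa_0=0.99619\ldots$. The decoder need not know the states. For costs without memory, Theorem \ref{th:causal} shows that a causal encoder attains the first two terms and loses the whole of the third. We also show that, if $\sigma>0$, the second-order formula of \cite{NM} fails for almost every fixed state sequence.

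Several ingredients have precedents. Measuring a general noiseless channel by counting its cheap words goes back to \cite{Shannon}; see also \cite{BRP}. An extra dispersion caused by a random state appears in fixed-length channel coding in the work of Tomamichel and Tan \cite{TT}. Without memory, the costs of the words of one given length form a generation of a branching random walk in a time-random environment \cite{HL}. The cube-root term arises here from optimizing over the length, which leads to the maximum of a Brownian motion minus a parabola. That such maxima produce $n^{1/3}$ corrections is known from other problems \cite{Barbour,DS,JLM}. To our knowledge, it has not been observed for coding with cost.

\section{Preliminaries}

\subsection{Sources, cost functions and codes}

A general source is a sequence $\mathbf X=\{X^n\}_{n\ge1}$, where $X^n$ has an arbitrary distribution $P_{X^n}$ on $\cX^n$ and $\cX$ is countable. Logarithms are natural, and we write
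\[
I_n=-\log P_{X^n}(X^n).
\]
The code alphabet is $\cU=\{1,\dots,K\}$ with $K\ge2$. A word $u\in\cU^\ell$ has cost $c(u)=\sum_{i=1}^\ell c(u_i|u_1^{i-1})$. The cost function may be deterministic, or random and independent of the source. We always assume that it is \emph{bounded}: for some nonrandom constants,
\[
0<c_{\min}\le c(u_i|u_1^{i-1})\le c_{\max}<\infty .
\]

\begin{definition}
\begin{enumerate}
\item The cost is \emph{regular} if there is a constant $\alpha>0$ such that $\sum_{u_i}e^{-\alpha c(u_i|u_1^{i-1})}=1$ for every history $u_1^{i-1}$.
\item It has \emph{bounded influence} if there is a constant $D$ such that
\[
\big|[c(uw)-c(u)]-[c(u'w)-c(u')]\big|\le D
\]
for all words $w$ and all words $u,u'$ of equal length.
\item It is \emph{state-driven} with memory $m\ge0$ if $c(u_i|u_1^{i-1})=f(S_i,u_{i-m}^i)$, where $S_1,S_2,\dots$ are i.i.d., $f$ is measurable with values in $[c_{\min},c_{\max}]$, and $u_j=1$ for $j\le0$.
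\end{enumerate}
\end{definition}

The class treated in \cite{NM} consists of the deterministic regular costs with finite $c_{\max}$; the capacity there is $\alpha_c=\alpha/\log K$. These costs are bounded, since $e^{-\alpha c(u_i|u_1^{i-1})}\le1-e^{-\alpha c_{\max}}$. A cost that depends only on the position $i$ and on $u_{i-m}^i$ has bounded influence with $D=mc_{\max}$. In particular, this holds for state-driven costs.

A \emph{code} $\varphi_n$ assigns measurably, to each realization of the cost, a one-to-one map from $\cX^n$ onto a prefix-free set of nonempty words. The code is \emph{blind} if all its codewords lie in one prefix-free set, and one decoder on this set is correct for every realization. The encoder of a blind code may still use the realization.

\subsection{Overflow probability and thresholds}

The overflow probability is
\[
\varepsilon_n(\varphi_n,\eta)=\Pr\{c(\varphi_n(X^n))>\eta\},
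\]
where the probability is over the source and the cost. The first two quantities below are those of \cite{NM}.

\begin{definition}
For $0\le\varepsilon<1$ and $a>0$, let
\begin{align*}
R(\varepsilon|\mathbf X)&=\inf\{R>0:\ \limsup_n\varepsilon_n(\varphi_n,nR)\le\varepsilon\text{ for some }\{\varphi_n\}\},\\
L(\varepsilon,a|\mathbf X)&=\inf\{L:\ \limsup_n\varepsilon_n(\varphi_n,na+L\sqrt n)\le\varepsilon\text{ for some }\{\varphi_n\}\},\\
\eta_n^*(\varepsilon)&=\inf\{\eta:\ \varepsilon_n(\varphi_n,\eta)\le\varepsilon\text{ for some }\varphi_n\}.
\end{align*}
\end{definition}

For $\eta\ge0$, let $N_\ell(\eta)$ be the number of words of length $\ell$ with cost at most $\eta$. Put
\[
G(\eta)=\log\max_{\ell\ge0}N_\ell(\eta),\qquad
\Lambda_\ell(s)=\log\sum_{u\in\cU^\ell}e^{-sc(u)},\qquad s_0=\frac{2\log K}{c_{\min}} .
\]
The function $G$ is nondecreasing. Appending or deleting a last symbol shows that
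\begin{equation}\label{eq:lip}
G(\eta+c_{\min})\le G(\eta)+\log K\le G(\eta+c_{\max}).
\end{equation}
The letter $C$ and the constants in $O(\cdot)$ are nonrandom, and $C$ may change from line to line.

\section{Key Lemmas}

\subsection{Bounded costs}

The first two lemmas take the place of the two key lemmas of \cite{NM}. In both, $\eta\ge c_{\max}$, $\nu=\lfloor\eta/c_{\min}\rfloor$ and $0<z<1$. The first uses random binning, as in coding with a state known to the encoder \cite{GP}.

\begin{lemma}\label{lem:direct}
There is a blind code with
\[
\varepsilon_n(\varphi_n,\eta)\le\Pr\{I_n>G(\eta)-\log(\nu/z^2)\}+6z .
\]
\end{lemma}

\begin{IEEEproof}
Consider the words of lengths $1,\dots,\nu$ that do not consist of ones only. Independently, mark each with probability $z/\nu$ and give each a label drawn from $P_{X^n}$. The codewords are the marked words with no marked proper prefix, together with the words $1^{\nu+j}2$, the $j$th of which is labelled by the $j$th element of $\cX^n$. This set is prefix-free. The encoder sends a cheapest codeword with label $\mathbf x$, and the decoder outputs the label.

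Fix the cost and an $\mathbf x$ with $P_{X^n}(\mathbf x)e^{G(\eta)}\ge\nu/z^2$. Then $e^{G(\eta)}\ge2$, and the maximum defining $G(\eta)$ is attained at some $1\le\ell\le\nu$. Let $A$ be the set of words of length $\ell$, other than $1^\ell$, with cost at most $\eta$. Thus $|A|\ge e^{G(\eta)}/2$.

A word has a marked proper prefix with probability at most $z$. By Markov's inequality, except with probability $2z$, at least half of the words in $A$ have none. Given such marks on the shorter words, the probability that none of these words is marked with label $\mathbf x$ is at most
\[
\exp\Big\{-\frac z\nu P_{X^n}(\mathbf x)\frac{e^{G(\eta)}}4\Big\}\le e^{-1/(4z)}\le4z .
\]
The claimed bound therefore holds on average over the marks and labels, and hence for one choice of them.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Every code satisfies
\[
\varepsilon_n(\varphi_n,\eta)\ge\Pr\{I_n>G(\eta)+\log(\nu/z)\}-z .
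\]
\end{lemma}

\begin{IEEEproof}
Fix the cost. At most $\nu e^{G(\eta)}$ source words avoid overflow. Those among them with probability below $ze^{-G(\eta)}/\nu$ have total probability at most $z$. Now average over the cost.
\end{IEEEproof}

It remains to evaluate $G$. Define
\[
\psi_\ell(\eta)=\min_{0\le s\le s_0}\{s\eta+\Lambda_\ell(s)\},\qquad
\Psi(\eta)=\max_{0\le\ell\le2\eta/c_{\min}}\psi_\ell(\eta).
\]
The next lemma needs no stationarity.

\begin{lemma}\label{lem:maxmin}
As $\eta\to\infty$, a regular cost satisfies $G(\eta)=\alpha\eta+O(\log\eta)$, and a cost with bounded influence satisfies $G(\eta)=\Psi(\eta)+O(\log\eta)$.
\end{lemma}

\begin{IEEEproof}
For $s\ge0$ we have
\begin{equation}\label{eq:chernoff}
N_\ell(\eta)\le e^{s\eta+\Lambda_\ell(s)} .
\end{equation}
This gives $G\le\Psi$. For a regular cost, $\Lambda_\ell(\alpha)=0$, so it also gives $G(\eta)\le\alpha\eta$. In that case, the words at which the cost first exceeds $\eta-c_{\max}$ form a finite complete prefix code, so $e^{-\alpha c(u)}$ sums to one over them. Hence there are at least $e^{\alpha(\eta-c_{\max})}$ of them. They have cost at most $\eta$ and at most $\nu$ different lengths. This proves the first statement.

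Now assume bounded influence, and let $Q_{k,s}(u)=e^{-sc(u)-\Lambda_k(s)}$ on $\cU^k$. We claim that if $0\le s\le s_0$,
\[
Q_{k,s}\{c\le\eta\}\ge\theta\quad\text{and}\quad Q_{k,s}\{c>\eta-c_{\max}\}\ge\theta,
\]
then
\begin{equation}\label{eq:claim}
N_k(\eta)\ge\frac{\theta^2}{C(k+1)}\,e^{s\eta+\Lambda_k(s)} .
\end{equation}
Write $Q=Q_{k,s}$ and draw $U,U'$ independently from $Q$. For $0\le j\le k$, let $U^{(j)}$ consist of the first $j$ symbols of $U'$ followed by the last $k-j$ symbols of $U$. Consecutive words $U^{(j)}$ differ in cost by at most $c_{\max}+D$. With probability at least $\theta^2$, we have $c(U)\le\eta$ and $c(U')>\eta-c_{\max}$. On this event some $U^{(j)}$ has its cost in $\mathcal I=(\eta-c_{\max}-D,\eta]$.

For $u,u'\in\cU^j$ and $w,w'\in\cU^{k-j}$, bounded influence gives
\[
Q(uw')Q(u'w)\le e^{2s_0D}Q(uw)Q(u'w').
\]
Summing over $u',w'$ shows that the law of $U^{(j)}$ is at most $e^{2s_0D}Q$. Therefore
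\[
\theta^2\le(k+1)e^{2s_0D}Q\{c\in\mathcal I\}\le C(k+1)N_k(\eta)e^{-s\eta-\Lambda_k(s)},
\]
which is \eqref{eq:claim}.

Fix $\ell\le2\eta/c_{\min}$ and put $p_\ell(s)=Q_{\ell,s}\{c\le\eta\}$. We show that $G(\eta)\ge\psi_\ell(\eta)-O(\log\eta)$ in three cases.
\begin{enumerate}
\item If $p_\ell(0)\ge1/2$, then $N_\ell(\eta)\ge e^{\Lambda_\ell(0)}/2$.
\item If $p_\ell(0)<1/2\le p_\ell(s_0)$, choose $s$ with $p_\ell(s)=1/2$, and use \eqref{eq:claim} with $k=\ell$ and $\theta=1/2$.
\item If $p_\ell(s_0)<1/2$, then, since $p_0(s_0)=1$, some $k<\ell$ has $p_k(s_0)\ge1/2>p_{k+1}(s_0)$. The marginal of $Q_{k+1,s_0}$ on the first $k$ symbols is at most $e^{s_0c_{\max}}Q_{k,s_0}$. Hence \eqref{eq:claim} applies with $s=s_0$ and $\theta=e^{-s_0c_{\max}}/2$. Finally, $\Lambda_k(s_0)\ge\Lambda_\ell(s_0)$ because $Ke^{-s_0c_{\min}}\le1$.
\end{enumerate}
Maximizing over $\ell$ completes the proof.
\end{IEEEproof}

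\subsection{State-driven costs}

Throughout this subsection the cost is state-driven. We use three known results.

\emph{McDiarmid's inequality} \cite{McD}. If a function $F$ of $q$ independent variables changes by at most $C$ when one variable is changed, then $\Pr\{|F-EF|\ge y\}\le2e^{-2y^2/(qC^2)}$.

\emph{Sakhanenko's inequality} \cite{Sak} (see also \cite{Shao}). Let $p>2$, and let $\zeta_1,\dots,\zeta_q$ be independent and centered, with finite $p$th moments. On an enlarged probability space there are independent centered normal variables $\zeta_i'$ with the same variances such that
\[
E\max_{k\le q}\Big|\sum_{i\le k}(\zeta_i-\zeta_i')\Big|^p\le C_p\sum_{i\le q}E|\zeta_i|^p ,
\]
where $C_p$ depends only on $p$.

\emph{Brownian motion minus a parabola} \cite{DS}, \cite[Theorem 2.1]{JLM}. For a two-sided standard Brownian motion $\tilde B$, the variable $M=\max_{x\in\mathbb R}\{\tilde B(x)-x^2/2\}$ has mean
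\[
\kappa_0=EM=\frac{2^{-1/3}}{2\pi i}\int_{-\infty}^\infty\frac{y\,dy}{\operatorname{Ai}(iy)^2}=0.99619\ldots .
\]

For $k\le\ell$, let $\Lambda_{k,\ell}$ be the function $\Lambda_{\ell-k}$ computed from the states $S_{k+1},\dots,S_\ell$. Let $\|\cdot\|$ be the norm of $C^3[0,s_0]$. The next lemma rests on the familiar contraction property of positive matrices; compare \cite{Hennion}.

\begin{lemma}\label{lem:add}
For all $i\le k\le\ell$ and all states,
\begin{equation}\label{eq:add}
\|\Lambda_{i,\ell}-\Lambda_{i,k}-\Lambda_{k,\ell}\|\le C .
\end{equation}
The limit $\lambda=\lim_\ell E\Lambda_\ell/\ell$ exists and satisfies $\|E\Lambda_\ell-\ell\lambda\|\le C$. It has a unique zero $\alpha$, and $0<\alpha\le s_0/2$. The numbers $\sigma_\ell=(\Var\Lambda_\ell(\alpha)/\ell)^{1/2}$ have a limit $\sigma$, and $|\sigma_\ell-\sigma|\le C/\sqrt\ell$.
\end{lemma}

\begin{IEEEproof}
If $m=0$, the left side of \eqref{eq:add} vanishes. Let $m\ge1$ and, without loss of generality, $i=0$. Let $\pi_s$ be the law of the last $\min(m,k)$ symbols under $Q_{k,s}$. Let $\rho_s$ be the law of the first $\min(m,\ell-k)$ symbols under the corresponding measure for $S_{k+1},\dots,S_\ell$. Joining two words changes the cost of at most $m$ symbols, so
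\[
\Lambda_\ell(s)-\Lambda_k(s)-\Lambda_{k,\ell}(s)=\log\sum_{y,w}\pi_s(y)\rho_s(w)e^{-s\Delta(y,w)},\qquad|\Delta|\le mc_{\max}.
\]
It suffices to bound three derivatives of $\pi_s$ and $\rho_s$ in $s$. This is immediate for words shorter than $2m$.

For $k\ge m$ and $y\in\cU^m$, let $x_k(y)$ be the logarithm of the sum of $e^{-sc(u)}$ over the words $u\in\cU^k$ ending in $y$. Then
\begin{equation}\label{eq:rec}
x_{k+m}(y)=\log\sum_{\bar y\in\cU^m}e^{\chi(\bar y)},\qquad\chi(\bar y)=x_k(\bar y)-s\,\omega(\bar y,y),
\end{equation}
where $\omega(\bar y,y)\in[0,mc_{\max}]$ is the cost of $y$ after $\bar y$ at these positions. Write $\osc$ for the maximum minus the minimum over $y$. By \eqref{eq:rec}, $\osc x_k\le C$. Hence the probability weights proportional to $e^{\chi(\bar y)}$ are all at least a constant $\beta>0$. With moments taken under these weights, and primes denoting derivatives in $s$,
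\begin{align*}
x'_{k+m}(y)&=E\chi',\qquad x''_{k+m}(y)=E\chi''+\Var\chi',\\
x'''_{k+m}(y)&=E\chi'''+3\operatorname{Cov}(\chi',\chi'')+E(\chi'-E\chi')^3 .
\end{align*}
A stochastic matrix with entries at least $\beta$ contracts oscillations by the factor $1-\beta$. Thus, for $d=1,2,3$ in turn,
\[
\osc x^{(d)}_{k+m}\le(1-\beta)\osc x^{(d)}_k+C,
\]
where $C$ uses the bounds already obtained for smaller $d$. All these oscillations are therefore bounded. Since $\pi_s(y)$ is proportional to $e^{x_k(y)}$, it has three bounded derivatives.

For $\rho_s$, let $\tilde x_j(y)$ be the logarithm of the sum of $e^{-s\cdot\mathrm{cost}}$ over all fillings of positions $j+1,\dots,\ell$ after the context $y$. The passage from $\tilde x_j$ to $\tilde x_{j-m}$ has the form \eqref{eq:rec}, and $\rho_s(w)$ is proportional to $\exp\{\tilde x_{k+m}(w)-s\,\omega(1^m,w)\}$. The same argument applies, which proves \eqref{eq:add}.

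By \eqref{eq:add}, $\|E\Lambda_{qb}/(qb)-E\Lambda_b/b\|\le C/b$ for all $q,b\ge1$. Exchanging $q$ and $b$ shows that $E\Lambda_b/b$ is a Cauchy sequence, and letting $q\to\infty$ gives the stated bound. The claim about $\alpha$ follows from $\lambda(0)=\log K$ and $\lambda'\le-c_{\min}$.

Finally, put
\begin{equation}\label{eq:xi}
\Xi_q=\Lambda_{qb}(\alpha)-\sum_{i=1}^q\Lambda_{(i-1)b,ib}(\alpha).
\end{equation}
Apply \eqref{eq:add} at both ends of the $i$th block. It shows that changing all the states of that block changes $\Xi_q$ by at most $C$. McDiarmid's inequality gives $\Var\Xi_q\le Cq$. The summands in \eqref{eq:xi} are i.i.d., so $|\sigma_{qb}-\sigma_b|\le C/\sqrt b$. We conclude as for the means.
\end{IEEEproof}

The four constants of the cost are $\alpha$, $\sigma$ and
\[
\mu=-\lambda'(\alpha)\ge c_{\min},\qquad v=\lambda''(\alpha)\ge0 .
\]
We write $W_\ell=\Lambda_\ell(\alpha)$, so that $EW_\ell=O(1)$.

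\begin{remark}\label{rem:m0}
For $m=0$, the constant $\alpha$ solves $E\log\sum_ue^{-\alpha f(S,u)}=0$. Let $Q(u|S)$ be proportional to $e^{-\alpha f(S,u)}$, and draw $U$ from $Q(\cdot|S)$. Then
\[
\mu=Ef(S,U),\qquad v=E\Var(f(S,U)|S),\qquad\sigma^2=\Var\log\sum_ue^{-\alpha f(S,u)},
\]
and $W_\ell$ is a random walk with bounded centered steps of variance $\sigma^2$.
\end{remark}

Below, ``with high probability'' means with probability $1-O(t^{-2})$ as $t\to\infty$.

\begin{lemma}\label{lem:couple}
Fix $A,\delta>0$. For each $t$, an enlarged probability space carries a standard Brownian motion $B$, independent of the source, such that the following hold with high probability, simultaneously for all $0\le k\le\ell\le At$ and $|h|\le\alpha$:
\begin{gather}
|W_\ell-W_k|\le\sqrt{\ell-k}\,\log t,\qquad|\Lambda_\ell'(\alpha)+\mu\ell|\le\sqrt\ell\,\log t,\label{eq:mod}\\
\Lambda_{k,\ell}(\alpha+h)=\Lambda_{k,\ell}(\alpha)+(\ell-k)\Big(\frac{vh^2}2-\mu h\Big)+O\big(|h|\sqrt{\ell-k}\,\log t+(\ell-k)|h|^3\big),\label{eq:taylor}\\
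W_\ell=\sigma B(\ell)+O(t^{1/4+\delta}).\label{eq:couple}
\end{gather}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:add} and $\|\Lambda_{i-1,i}\|\le C$, we have $\|\Lambda_{k,\ell}\|\le C(\ell-k)$, and changing one state changes $\Lambda_{k,\ell}$ by at most $C$ in norm. McDiarmid's inequality, Lemma \ref{lem:add} and a union bound give, with high probability,
\[
\big|\Lambda^{(d)}_{k,\ell}(\alpha)-(\ell-k)\lambda^{(d)}(\alpha)\big|\le\tfrac12\sqrt{\ell-k}\,\log t\qquad(d=0,1,2)
\]
for all $k<\ell\le At$. Together with \eqref{eq:add} and Taylor's theorem, this proves \eqref{eq:mod} and \eqref{eq:taylor}.

Let $b=\lceil\sqrt t\,\rceil$ and $\zeta_i=\Lambda_{(i-1)b,ib}(\alpha)-EW_b$. By McDiarmid's inequality for \eqref{eq:xi}, with high probability
\[
W_{qb}-\sum_{i\le q}\zeta_i=\Xi_q-E\Xi_q+EW_{qb}=O(t^{1/4}\log t)\qquad\text{for all }q\le At/b .
\]
The $\zeta_i$ are i.i.d.\ and centered, with variance $b\sigma_b^2$. Also $E|\zeta_i|^p=O(b^{p/2})$, again by McDiarmid's inequality. Apply Sakhanenko's inequality, using only the states and auxiliary randomness, and write the normal partial sums as $\sigma_bB(qb)$. Markov's inequality gives
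\[
\Pr\Big\{\max_{q\le At/b}\Big|\sum_{i\le q}\zeta_i-\sigma_bB(qb)\Big|>t^{1/4+\delta}\Big\}=O(t^{1/2-p\delta}),
\]
which is $O(t^{-2})$ for large $p$.

With high probability, $|B|\le\sqrt t\log t$ on $[0,At]$. Replacing $\sigma_b$ by $\sigma$ therefore causes an error $O(t^{1/4}\log t)$. Within each block, both $W$ and $B$ vary by $O(\sqrt b\log t)$ with high probability. This proves \eqref{eq:couple}.
\end{IEEEproof}

For a budget $\eta$, set
\[
t=\eta/\mu,\qquad J=t^{0.7},\qquad\cW=\{\ell\in\mathbb Z:|\ell-t|\le J\}.
\]
Thus $t$ is the typical length of a word that exhausts the budget. Using length $t+j$ changes the logarithm of the number of affordable words in two ways. There is a random change of order $|j|^{1/2}$ and a loss of order $j^2/t$, and these balance when $|j|$ is of order $t^{2/3}$. Accordingly, take $B$ from Lemma \ref{lem:couple} with $A=2\mu/c_{\min}$, and define
\[
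Y_t=\max_{j\in[-J,J]}\Big\{\sigma\big(B(t+j)-B(t)\big)-\frac{\mu^2j^2}{2vt}\Big\}\quad\text{if }v>0,\qquad Y_t=0\quad\text{if }v=0 .
\]

\begin{lemma}\label{lem:main}
For every $\delta>0$, with high probability,
\begin{gather}
\log N_\ell(\eta)\le\alpha\eta+W_q\qquad\text{for all }\ell\notin\cW,\ q\in\cW,\label{eq:far}\\
G(\eta)=\alpha\eta+\sigma B(t)+Y_t+O(t^{1/4+\delta}).\label{eq:G}
\end{gather}
Moreover,
\begin{equation}\label{eq:EY}
EY_t=\kappa_0\big(\sigma^4vt/\mu^2\big)^{1/3}+O(1),\qquad EY_t^2=O(t^{2/3}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Work on the event of Lemma \ref{lem:couple}. For $\ell=t+j\le At$, let $g_\ell(h)=h\eta+\Lambda_\ell(\alpha+h)-W_\ell$. This function is convex, $g_\ell(0)=0$, and
\[
\psi_\ell(\eta)=\alpha\eta+W_\ell+\min_{-\alpha\le h\le s_0-\alpha}g_\ell(h).
\]
By \eqref{eq:taylor}, for $|h|\le\alpha$,
\begin{equation}\label{eq:g}
g_\ell(h)=-\mu jh+\tfrac12v\ell h^2+O\big(|h|\sqrt t\log t+t|h|^3\big).
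\end{equation}

\emph{Lengths outside $\cW$.} Let $|j|>J$ and $q\in\cW$. Taking $h=t^{-1/3}\sgn j$ and using \eqref{eq:mod}, we get
\[
\psi_\ell(\eta)-\alpha\eta-W_q\le\sqrt{2|j|}\log t-\mu|j|t^{-1/3}+O(t^{1/3}).
\]
This is negative for large $t$, because $|j|t^{-1/3}$ exceeds both $\sqrt{|j|}\,t^{1/60}$ and $t^{11/30}$. Now \eqref{eq:far} follows from \eqref{eq:chernoff}, since $N_\ell(\eta)=0$ for $\ell>At$.

\emph{Proof of \eqref{eq:G} for $v>0$.} Let $|j|\le J$ and $h_*=\mu j/(vt)=O(t^{-0.3})$. On the interval $|h-h_*|\le t^{-0.3}$, \eqref{eq:g} reads
\[
g_\ell(h)=-\frac{\mu^2j^2}{2vt}+\frac{vt}2(h-h_*)^2+O(t^{0.2}\log t).
\]
At the endpoints the middle term equals $vt^{0.4}/2$, so $g_\ell$ is larger there than at $h_*$. By convexity the minimum lies in this interval, and
\[
\psi_\ell(\eta)=\alpha\eta+W_\ell-\frac{\mu^2j^2}{2vt}+O(t^{0.2}\log t).
\]
By the previous step with $q=\lfloor t\rfloor$, the lengths outside $\cW$ change the maximum of $\psi_\ell$ by at most $O(t^{0.2}\log t)$. Now insert \eqref{eq:couple}. Passing from integer to real $t+j$ changes the maximum by $O(\log t)$ with high probability. Lemma \ref{lem:maxmin} gives \eqref{eq:G}.

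\emph{Proof of \eqref{eq:G} for $v=0$.} Taking $h=t^{-1/4}\sgn j$ gives, for all $\ell\le At$,
\[
\psi_\ell(\eta)-\alpha\eta-W_{\lfloor t\rfloor}\le\sqrt{|j|+1}\,\log t-\mu|j|t^{-1/4}+O(t^{1/4}\log t)\le Ct^{1/4}\log^2t .
\]
For the lower bound, \eqref{eq:mod} gives $g_\ell'(0)=-\mu j+O(\sqrt t\log t)$. By \eqref{eq:add}, this quantity changes by $O(1)$ when $\ell$ increases by one. Hence some $\ell$ with $j=O(\sqrt t\log t)$ has $g_\ell'(0)=O(1)$. For this $\ell$, convexity gives $g_\ell\ge-C$, and \eqref{eq:mod} gives $|W_\ell-W_{\lfloor t\rfloor}|\le Ct^{1/4}\log^2t$. Thus $\Psi(\eta)=\alpha\eta+W_{\lfloor t\rfloor}+O(t^{1/4}\log^2t)$, and \eqref{eq:G} follows from \eqref{eq:couple} and Lemma \ref{lem:maxmin}.

\emph{Proof of \eqref{eq:EY}.} If $\sigma v=0$, then $Y_t=0$. Otherwise substitute $j=(\sigma vt/\mu^2)^{2/3}x$. By Brownian scaling, $Y_t$ has the law of
\[
(\sigma^4vt/\mu^2)^{1/3}\max_{|x|\le x_t}\{\tilde B(x)-x^2/2\},
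\]
where $x_t$ is a positive constant times $t^{1/30}$. For $y,y'>0$, Brownian motion reaches the line $y+y'x$, $x\ge0$, with probability $e^{-2yy'}$. Since $x^2/2\ge|x|-1/2$, this gives $EM^2<\infty$. Since $x^2/2\ge x_t^2/4+x_t|x|/4$ for $|x|\ge x_t$, the restricted maximum differs from $M$ with probability at most $2e^{-x_t^3/8}$. It lies in $[0,M]$, so the Cauchy--Schwarz inequality gives \eqref{eq:EY}.
\end{IEEEproof}

\section{Infimum of $\varepsilon$-achievable threshold}

We begin with the first order, where a state-driven cost behaves like a regular one.

\begin{theorem}\label{th:first}
For every bounded cost, every general source and $0\le\varepsilon<1$,
\[
R(\varepsilon|\mathbf X)=\inf\Big\{R>0:\ \limsup_{n\to\infty}\Pr\{I_n\ge G(nR)\}\le\varepsilon\Big\}.
\]
Here $G(nR)$ may be replaced by $\Psi(nR)$ if the cost has bounded influence, and by $n\alpha R$ if it is regular or state-driven. The value is the same for blind codes.
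\end{theorem}

\begin{IEEEproof}
We prove the formula with $G(nR)$ replaced by any $\Gamma_n(R)$ such that $(\Gamma_n(R)-G(nR))/n\to0$ in probability for each $R$. By Lemmas \ref{lem:maxmin} and \ref{lem:main}, this covers all the cases. Let $\gamma>0$ and $\gamma'=\gamma\log K/(2c_{\max})$, and take $z=1/n$.

(Direct Part) Suppose that $\limsup_n\Pr\{I_n\ge\Gamma_n(R)\}\le\varepsilon$. By \eqref{eq:lip}, $G(n(R+\gamma))\ge\Gamma_n(R)+\gamma'n$ with probability tending to one. The correction in Lemma \ref{lem:direct} is $O(\log n)$. Hence there are blind codes with
\[
\varepsilon_n(\varphi_n,n(R+\gamma))\le\Pr\{I_n\ge\Gamma_n(R)\}+o(1),
\]
and $R+\gamma$ is achievable.

(Converse Part) Suppose that $\limsup_n\varepsilon_n(\varphi_n,nR)\le\varepsilon$. By \eqref{eq:lip}, $\Gamma_n(R+\gamma)\ge G(nR)+\gamma'n$ with probability tending to one. Lemma \ref{lem:converse} gives
\[
\Pr\{I_n\ge\Gamma_n(R+\gamma)\}\le\varepsilon_n(\varphi_n,nR)+o(1),
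\]
so $R+\gamma$ belongs to the set in the formula. Letting $\gamma\to0$ in both parts completes the proof.
\end{IEEEproof}

\section{Infimum of $(\varepsilon,a)$-achievable threshold}

At the second order the fluctuations of the cost become visible. Let $Z$ denote a standard normal variable independent of the source.

\begin{theorem}\label{th:second}
For every bounded cost, every general source, $0\le\varepsilon<1$ and $a>0$,
\begin{equation}\label{eq:second}
L(\varepsilon,a|\mathbf X)=\inf\Big\{L:\ \limsup_{n\to\infty}\Pr\{I_n\ge G(na+L\sqrt n)\}\le\varepsilon\Big\}.
\end{equation}
Here $G(\eta)$ may be replaced by $\Psi(\eta)$ if the cost has bounded influence, and by $\alpha\eta$ if it is regular. For a state-driven cost,
\[
L(\varepsilon,a|\mathbf X)=\inf\Big\{L:\ \limsup_{n\to\infty}\Pr\Big\{\frac{I_n-n\alpha a}{\alpha\sqrt n}+\frac\sigma\alpha\sqrt{\frac a\mu}\,Z\ge L\Big\}\le\varepsilon\Big\}.
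\]
The value is the same for blind codes.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:lip}, raising $L$ by $\gamma$ raises $G(na+L\sqrt n)$ by at least $2\gamma'\sqrt n-\log K$, while the corrections in Lemmas \ref{lem:direct} and \ref{lem:converse} remain $O(\log n)$. Both parts of the preceding proof thus apply with $\gamma'\sqrt n$ in place of $\gamma'n$. They give \eqref{eq:second} with $G(na+L\sqrt n)$ replaced by any $\Gamma_n(L)$ such that
\[
\big(\Gamma_n(L)-G(na+L\sqrt n)\big)/\sqrt n\to0\quad\text{in probability}.
\]
Each comparison involves a single $\Gamma_n(L)$, so the enlargement of the probability space may depend on $n$ and $L$.

Lemma \ref{lem:maxmin} gives the two replacements. For a state-driven cost, use Lemma \ref{lem:main} with $\eta=na+L\sqrt n$ and $\delta<1/4$, and put $Z=-B(t)/\sqrt t$. By \eqref{eq:EY}, $Y_t/\sqrt n\to0$ in probability. We may therefore take $\Gamma_n(L)=\alpha\eta-\sigma\sqrt{na/\mu}\,Z$.
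\end{IEEEproof}

\begin{remark}
For regular costs, Theorems \ref{th:first} and \ref{th:second} reduce to the two general formulas of \cite{NM}.
\end{remark}

For an i.i.d.\ source, let $H$ and $V$ be the mean and variance of $I_1$. We record two consequences for deterministic costs. The second shows that $G(\eta)$ in \eqref{eq:second} cannot in general be replaced by its linear growth rate.

\begin{corollary}
Let the cost be deterministic with bounded influence, and let the source be i.i.d.\ with $H>0$ and $EI_1^3<\infty$. For $0<\varepsilon<1$,
\[
\Psi(\eta_n^*(\varepsilon))=nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+O(\log n).
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:lip}, there are budgets $\eta_\pm$ of order $n$ with
\[
G(\eta_\pm)=nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)\pm4\log n+O(1).
\]
Apply Lemmas \ref{lem:direct} and \ref{lem:converse} with $z=1/n$, together with the Berry--Esseen theorem (or $I_n=nH$ if $V=0$). They give $\eta_-\le\eta_n^*(\varepsilon)\le\eta_+$ for large $n$. Now use Lemma \ref{lem:maxmin}.
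\end{IEEEproof}

\begin{corollary}
Take a state-driven cost with $\sigma>0$. For almost every state sequence, the deterministic cost obtained by fixing that sequence satisfies $G(\eta)/\eta\to\alpha$, but
\[
L(\varepsilon,H/\alpha|\mathbf X)=+\infty
\]
for all $0\le\varepsilon<1$ and all i.i.d.\ sources with $H>0$ and $EI_1^2<\infty$.
\end{corollary}

\begin{IEEEproof}
With high probability, $|B(t)|+Y_t=O(\sqrt t\log t)$. The first claim follows from \eqref{eq:G}, the Borel--Cantelli lemma along integer $\eta$, and the monotonicity of $G$.

Changing finitely many states changes all word costs by a bounded amount. By \eqref{eq:lip}, it also changes $G$ by a bounded amount. Kolmogorov's zero--one law shows that the lower limit of $(G(\eta)-\alpha\eta)/\sqrt\eta$ along the integers is almost surely constant. By Lemma \ref{lem:main}, this ratio converges in law to a nondegenerate normal variable. Hence the constant is $-\infty$.

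By \eqref{eq:lip}, the lower limit is the same along $\eta_n=nH/\alpha+L\sqrt n$, for every $H>0$ and $L$, since this sequence has bounded gaps. So $(G(\eta_n)-nH)/\sqrt n\to-\infty$ along a subsequence. By Lemma \ref{lem:converse} and Chebyshev's inequality, the overflow probability of any codes tends to one along it.
\end{IEEEproof}

\section{Third-order term of the threshold}

We return to the overflow probability averaged over the states. Assume that, for some constants $H>0$ and $V\ge0$,
\begin{equation}\label{eq:BE}
\sup_y\big|\Pr\{I_n\le y\}-\Pr\{nH+\sqrt{nV}Z\le y\}\big|=O(n^{-1/4}).
\end{equation}
By the Berry--Esseen theorem, this holds for every i.i.d.\ source with $H>0$ and $EI_1^3<\infty$. It also holds for irreducible aperiodic finite Markov sources with positive varentropy rate, for which the left side is $O(n^{-1/2})$ \cite{KV}. Define
\[
V_c=V+\frac{\sigma^2H}{\alpha\mu},\qquad\kappa=\kappa_0\Big(\frac{\sigma^4vH}{\alpha\mu^3}\Big)^{1/3}.
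\]

\begin{theorem}\label{th:third}
Let the cost be state-driven, let the source satisfy \eqref{eq:BE}, and assume $V_c>0$. For $0<\varepsilon<1$ and every $\delta>0$,
\[
\alpha\,\eta_n^*(\varepsilon)=nH+\sqrt{nV_c}\,\Phi^{-1}(1-\varepsilon)-\kappa n^{1/3}+O(n^{1/4+\delta}).
\]
The same expansion holds for blind codes.
\end{theorem}

\begin{IEEEproof}
We may assume $\delta<1/12$. All estimates are uniform over the budgets with
\begin{equation}\label{eq:range}
|\alpha\eta-nH|\le\big(\sqrt{V_c}\,|\Phi^{-1}(1-\varepsilon)|+1\big)\sqrt n .
\end{equation}
For these, $t=nH/(\alpha\mu)+O(\sqrt n)$. We first estimate
\[
\Pi(y)=\Pr\{I_n\le\alpha\eta+\sigma B(t)+Y_t+y\}
\]
for nonrandom $y=O(n^{1/4+\delta})$. Since $B$ is independent of the source, \eqref{eq:BE} lets us replace $I_n$ by $nH+\sqrt{nV}Z$, with $Z$ independent of $B$, at an error $O(n^{-1/4})$. Put
\[
T=\sigma\big(B(t)-B(t-J)\big)+Y_t .
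\]
By \eqref{eq:EY}, $ET=\kappa n^{1/3}+O(1)$ and $\Var T=O(n^{0.7})$.

The variable $T$ depends only on the increments of $B$ after time $t-J$. It is therefore independent of $\sqrt{nV}Z-\sigma B(t-J)$, which is centered normal with variance
\[
\Sigma^2=nV+\sigma^2(t-J)=nV_c+O(n^{0.7}).
\]
Consequently,
\[
\Pi(y)=E\,\Phi\Big(\frac{\alpha\eta-nH+y+T}\Sigma\Big)+O(n^{-1/4}).
\]
Expand around $T=ET$. The linear term has mean zero. As $\Phi''$ is bounded, the remainder is $O(\Var T/\Sigma^2)=O(n^{-0.3})$. Replacing $\Sigma$ by $\sqrt{nV_c}$ causes a further error $O(n^{-0.3})$. Hence
\begin{equation}\label{eq:Pi}
\Pi(y)=\Phi\Big(\frac{\alpha\eta-nH+\kappa n^{1/3}}{\sqrt{nV_c}}\Big)+O(n^{-1/4+\delta}).
\end{equation}
Define $\eta_\pm$ by
\[
\alpha\eta_\pm=nH+\sqrt{nV_c}\,\Phi^{-1}(1-\varepsilon)-\kappa n^{1/3}\pm C_1n^{1/4+\delta}.
\]
For any fixed $C_1$, these budgets satisfy \eqref{eq:range} for large $n$.

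(Direct Part) By Lemma \ref{lem:direct} with $z=1/n$ and \eqref{eq:G}, there is a blind code with
\[
1-\varepsilon_n(\varphi_n,\eta)\ge\Pi(-Cn^{1/4+\delta})-O(1/n).
\]
By \eqref{eq:Pi}, the right side exceeds $1-\varepsilon$ at $\eta=\eta_+$ if $C_1$ and $n$ are large.

(Converse Part) By Lemma \ref{lem:converse} with $z=1/n$ and \eqref{eq:G}, every code satisfies
\[
1-\varepsilon_n(\varphi_n,\eta)\le\Pi(Cn^{1/4+\delta})+O(1/n).
\]
By \eqref{eq:Pi}, the right side is below $1-\varepsilon$ at $\eta=\eta_-$ if $C_1$ and $n$ are large. Thus $\eta_-\le\eta_n^*(\varepsilon)\le\eta_+$.
\end{IEEEproof}

\begin{remark}
Let $K=2$, $m=0$ and $f(S,u)=u+S$, where $S=\pm1/2$ with equal probabilities. With $\phi=(1+\sqrt5)/2$, Remark \ref{rem:m0} gives $\alpha=\log\phi$, $\mu=\sqrt5/\phi$, $v=\phi^{-3}$ and $\sigma=\alpha/2$. The capacity is that of the fixed letter costs $(1,2)$. However, $V_c=V+\alpha H/(4\mu)$, and the third-order term of $\eta_n^*(\varepsilon)$ is $-(\kappa_0/\sqrt5)(nH/16)^{1/3}$.
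\end{remark}

\section{Threshold of causal codes}

The encoder above selects its codeword, and hence its length, after seeing all the states. We now show that for $m=0$ the cube-root term is due entirely to this foresight.

\begin{definition}
A code is \emph{causal} if, for all $\mathbf x$ and $k$, the first $k$ symbols of $\varphi_n(\mathbf x)$ (the whole codeword, if it is shorter) are determined by $S_1,\dots,S_k$. The decoder may use the states. Let $\eta_n^{\rm c}(\varepsilon)$ be defined like $\eta_n^*(\varepsilon)$, with causal codes only.
\end{definition}

\begin{theorem}\label{th:causal}
Let the cost be state-driven with $m=0$, let the source satisfy \eqref{eq:BE}, and assume $V_c>0$. For $0<\varepsilon<1$,
\[
\alpha\,\eta_n^{\rm c}(\varepsilon)=nH+\sqrt{nV_c}\,\Phi^{-1}(1-\varepsilon)+O(n^{0.3}).
\]
In particular, $\big(\eta_n^{\rm c}(\varepsilon)-\eta_n^*(\varepsilon)\big)/n^{1/3}\to\kappa/\alpha$.
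\end{theorem}

\begin{IEEEproof}
Let $\eta$ satisfy \eqref{eq:range}. By \eqref{eq:BE} and the Berry--Esseen theorem for the random walk $W$ (which vanishes if $\sigma=0$),
\[
\Pi_\pm:=\Pr\{I_n\le\alpha\eta+W_{\lfloor t\rfloor}\pm t^{0.29}\}=\Phi\Big(\frac{\alpha\eta-nH}{\sqrt{nV_c}}\Big)+O(n^{-0.2}).
\]
We show that the probability of no overflow is at least $\Pi_--O(1/n)$ for some causal code, and at most $\Pi_++O(n^{-0.2})$ for every causal code. The theorem then follows by taking $\alpha\eta=nH+\sqrt{nV_c}\,\Phi^{-1}(1-\varepsilon)\pm C_1n^{0.3}$ with $C_1$ large.

(Direct Part) We use a randomized interval code, in the spirit of \cite{HU}. Partition $[0,1)$ into intervals $\mathcal I_{\mathbf x}$ whose lengths are positive and at least $P_{X^n}(\mathbf x)/2$. Choose a point $\theta_{\mathbf x}$ uniformly in the interior of each. Subdivide $[0,1)$ repeatedly, using at step $i$ the proportions $Q(\cdot|S_i)$ of Remark \ref{rem:m0}. The cell of $u\in\cU^\ell$ has length $e^{-\alpha c(u)-W_\ell}$, and these lengths tend to zero uniformly. The encoder emits digits of $\theta_{\mathbf x}$ and stops at the first digit whose cell lies inside $\mathcal I_{\mathbf x}$. This is a causal prefix code.

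Let $U_1,U_2,\dots$ be all the digits of $\theta=\theta_{X^n}$, and let $\tau$ be the largest $\ell$ with $c(U_1^\ell)\le\eta$. If $\theta$ were uniform, the pairs $(S_i,U_i)$ would be i.i.d.\ with mean cost $\mu$. In fact $\theta$ is independent of the states and has density at most $2$. Hoeffding's inequality therefore gives $|\tau-t|=O(\sqrt t\log t)$ with high probability. By \eqref{eq:mod} and $c(U_1^\tau)>\eta-c_{\max}$, with high probability the cell of $U_1^\tau$ has length at most
\[
\exp\{-\alpha\eta-W_{\lfloor t\rfloor}+Ct^{1/4}\log^2t\}.
\]
Except with probability $2/n$, the distance from $\theta$ to the ends of $\mathcal I_{X^n}$ is at least $e^{-I_n}/(2n)$. If also $I_n\le\alpha\eta+W_{\lfloor t\rfloor}-t^{0.29}$, the cell is shorter than this distance for large $n$. The encoder has then stopped by time $\tau$, without overflow. The bound $\Pi_--O(1/n)$ thus holds on average over the points $\theta_{\mathbf x}$, and so for one choice of them.

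(Converse Part) The idea is that the useful length is essentially fixed before the states near time $t$ are seen. Let $r=t^{0.84}$ and $k=\lfloor t-r\rfloor$. For a word $u$ of length at least $k$, put
\[
\hat\ell(u)=k+\big(\eta-c(u_1^k)\big)/\mu ,
\]
and let $q(u)$ be the element of $\cW$ nearest to $\hat\ell(u)$, the smaller one in case of a tie. For shorter words, put $q(u)=\lfloor t\rfloor$. We first count the words of cost at most $\eta$ with a given value of $q(u)$, working on the events of Lemmas \ref{lem:couple} and \ref{lem:main}.

Let $\ell,q\in\cW$ and $h=r^{-1/3}\sgn(\ell-q)$. Suppose that $u\in\cU^\ell$, $c(u)\le\eta$ and $q(u)=q$. If $\ell>q$ then $\hat\ell(u)\le q+1/2$, and if $\ell<q$ then $\hat\ell(u)\ge q-1/2$. Hence $h(q-\hat\ell(u))\ge-1$, and for large $t$,
\begin{align*}
0&\le(\alpha+h)(\eta-c(u))+\mu h\big(q-\hat\ell(u)\big)+\mu\\
&=\alpha\eta-\alpha c(u_1^k)-(\alpha+h)\big(c(u)-c(u_1^k)\big)+\mu h(q-k)+\mu .
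\end{align*}
Exponentiate the last expression and sum it over all $u\in\cU^\ell$. Since $m=0$, the sum factorizes. By \eqref{eq:taylor}, \eqref{eq:mod} and $\ell-k\le2r$, the logarithm of the number of such words is at most
\begin{align*}
\alpha\eta+W_k+\Lambda_{k,\ell}(\alpha+h)+\mu h(q-k)+\mu
&=\alpha\eta+W_\ell-\mu|\ell-q|r^{-1/3}+O(r^{1/3})\\
&\le\alpha\eta+W_q+Cr^{1/3}\log^2t .
\end{align*}
Lengths outside $\cW$ are covered by \eqref{eq:far}, and only $O(t)$ lengths occur. So for every $q\in\cW$, at most $\exp\{\alpha\eta+W_q+Ct^{0.28}\log^2t\}$ words have cost at most $\eta$ and $q(u)=q$.

Let $\hat q=q(\varphi_n(X^n))$. Applying the argument of Lemma \ref{lem:converse} to each $q\in\cW$ and summing, we obtain
\begin{equation}\label{eq:cc}
1-\varepsilon_n(\varphi_n,\eta)\le\Pr\{I_n\le\alpha\eta+W_{\hat q}+t^{0.29}\}+O(t^{-2}).
\end{equation}
If $\sigma=0$, the probability on the right is $\Pi_+$. Let $\sigma>0$, and put
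\[
\Theta=I_n-\alpha\eta-W_k-t^{0.29},\qquad p_q(y)=\Pr\{W_q-W_k\ge y\}.
\]
By causality, $\hat q$ and $\Theta$ are functions of $(X^n,S_1^k)$, and so are independent of the later steps of $W$. The probability on the right of \eqref{eq:cc} therefore equals $Ep_{\hat q}(\Theta)$, whereas $\Pi_+=Ep_{\lfloor t\rfloor}(\Theta)$.

For $q\in\cW$ we have $q-k=r+O(J)$. The Berry--Esseen theorem gives, uniformly in $q$ and $y$,
\[
|p_q(y)-p_{\lfloor t\rfloor}(y)|=O(J/r+r^{-1/2})=O(t^{-0.14}).
\]
For $|y|>\sqrt r\log t$, this difference is $O(t^{-2})$ by Hoeffding's inequality. Finally, the Berry--Esseen theorem for $W_k$, conditionally on $X^n$, gives
\[
\Pr\{|\Theta|\le\sqrt r\log t\}=O(t^{-0.08}\log t).
\]
Hence $Ep_{\hat q}(\Theta)=\Pi_++O(t^{-0.22}\log t)$, uniformly over causal codes. This proves the converse part.
\end{IEEEproof}

\section{Conclusion}

We have extended the overflow formulas of \cite{NM} from regular costs to all bounded costs. For finite-memory costs driven by i.i.d.\ states, the capacity $\alpha$ describes the first order, but it does not determine the higher orders. For sources satisfying \eqref{eq:BE} with $V_c>0$, the variation of the cost raises the dispersion from $V$ to $V_c$. It also lets an encoder that sees the states in advance lower the threshold by $(\kappa/\alpha)n^{1/3}$. For costs without memory, this is the leading term of the gap between causal and noncausal encoding.

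We do not claim that the remainders in Theorems \ref{th:third} and \ref{th:causal} are optimal. For fixed letter costs, where $\kappa=0$, the results of \cite{Nomura,KV} are finer. Dependent states, and causal encoding for costs with memory, remain open.

\end{document}
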